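# Model-free Change Point Detection and Localization for Densely Sampled Signals: Minimax Rates and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nonparametric change point methods are often applied to high-frequency recordings after down-sampling them to near independence. We determine what can be achieved when all the data are kept. For a change in the marginal density of a multivariate signal, we obtain the minimax detection boundary and the minimax localization error, up to constants, for every sampling frequency, smoothness and dimension, and for a general profile of short-range dependence. The rates reveal a dichotomy. Let $\psi(u)$ bound the joint density of two observations at lag $u$. If $\int_0^1u\psi(u)\,du<\infty$, dense sampling allows detection and localization at the parametric rates with no smoothness assumption, including cases where the densities cannot be estimated. If the integral diverges, no such guarantee exists, however long the record. For signals of roughness $H$ in dimension $d$, the criterion reads $Hd<2$, which is the condition for independent fractional Brownian paths to have an intersection local time.

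**Key words:** down-sampling; high-frequency data; intersection local time; minimax rate; multivariate change point detection.

## 1. Introduction

Instruments in neuroscience, finance and engineering record much faster than the underlying signal forgets its past. Neighbouring observations are then almost equal, whereas most nonparametric change point theory assumes that they are independent. A common remedy is to thin the record until the dependence is no longer visible. This paper asks how much is lost in that step, and what the best possible guarantee is without it.

Consider a signal $X_t\in\mathbb R^d$, $0<t\le T$, observed $L$ times per unit of time. The unit is the time scale on which the signal decorrelates, so down-sampling to near independence corresponds to $L=1$. The marginal density of $X_t$ is $p$ up to an unknown time $\tau$ and $q$ afterwards. We wish to test for the change and to estimate $\tau$.

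**Example:** *EEG recordings.* Xing et al. [2024] develop a penalized likelihood method for independent data and apply it to two features of neonatal EEG. To make independence plausible, they reduce the sampling rate from 2000 Hz to 100 Hz, discarding 19 of every 20 observations. They name temporal dependence as a direction for future work.

For independent multivariate data, available methods use distances [Matteson and James, 2014], graphs [Chen and Zhang, 2015], kernels [Arlot et al., 2019], density estimates [Padilla et al., 2022] and conformal inference [Hore and Ramdas, 2026]. The closest work on dependent data is Madrid Padilla et al. [2023]. They assume geometric strong mixing, bounded joint densities and Hölder smoothness $s$. For $n$ observations and an $L^2$ jump $\kappa$, they need $n\kappa^2\gg n^{d/(2s+d)}\log n$ and obtain an error $O_P(\kappa^{-2-d/s})$. These assumptions do not hold uniformly as the sampling frequency grows. Existing high-frequency change point theory mainly concerns the coefficients of semimartingales, as in Bibinger et al. [2017].

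The effect of dense sampling on density *estimation* is well understood. Castellana and Leadbetter [1986] found that the parametric rate is possible when the joint densities are integrable over small lags, which is essentially $\int_0^1\psi(u)\,du<\infty$. For diffusions this confines the phenomenon to $d=1$. See Bosq [1998], Blanke and Pumo [2003] and Dalalyan and Reiß [2007] for sampling schemes and higher dimensions. We know of no corresponding minimax theory for detection or localization.

Here we provide that theory. Suppose the jump has $L^2$ size $\kappa$ and Sobolev smoothness $s$, and that $\tau$ is at least $\Delta$ away from both ends of the record. Put

$$V=\int_0^1u\min\{\kappa^{-d/s},\psi(u)\}\,du+\frac{\kappa^{-d/s}}{L^2}.$$

We prove three results.

1. The smallest $\Delta$ that permits detection is of order $\sqrt V/\kappa^2$.
2. Above this boundary, the minimax localization error is of order $\kappa^{-2}+V/(\Delta\kappa^4)$.
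3. As $L\to\infty$, the smoothness assumption can be dropped if and only if $\int_0^1u\psi(u)\,du<\infty$. The rates are then parametric.

The bounds match without logarithmic gaps, including in the critical dimension. For signals as rough as Brownian motion, parametric change point analysis is thus possible in dimensions one, two and three.

At $L=1$ we recover the testing rate of Ingster [1987] and a two-term localization rate of the kind found by Wang and Shao [2023] for high-dimensional means and by Gerber and Polyanskiy [2024] for likelihood-free testing. The new content is the dependence on $L$ and $\psi$. The main difficulty lies in the lower bound. A densely observed path can recognize Ingster's random perturbation from its own repeated visits to a small region. We overcome this with a multiscale perturbation whose local statistics are reproduced exactly under the null hypothesis.

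Section 2 treats detection and Section 3 localization. Section 4 gives the cost of down-sampling and the dichotomy. Section 5 is a discussion. All proofs are in the Supplementary Material.

## 2. Change Point Detection

### 2.1 Model Setup

Let $T,\Delta,L$ be positive integers with $T\ge3\Delta$ and $\Delta\ge6$. We observe $X_t$ at $t=1/L,2/L,\dots,T$. No path regularity is required, so measurement noise is allowed. Let $\beta(u)$ be the supremum over $t$ of the total variation distance between the joint law of $(X_{t'})_{t'\le t}$ and $(X_{t'})_{t'\ge t+u}$ and the product of their laws.

Fix a nonincreasing function $\psi:(0,\infty)\to[1,\infty)$ with $\psi(1)=1$ and $\psi(u/2)\le2^\nu\psi(u)$ for some $\nu>0$.

**Assumption 1.** *For all $t$ and $u>0$, $X_t$ has a density bounded by $B$ and $(X_t,X_{t+u})$ has a density bounded by $B\psi(u)$. Moreover, $\beta(u)\le B(1+u)^{-a}$ for some $a>2$.*

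For example, take independent stationary Gaussian coordinates whose correlation functions satisfy $1-\varrho(u)^2\ge c\min(1,u^{2H})$. The density bound then holds with $\psi(u)=\max(1,u^{-Hd})$. The mixing bound holds for Ornstein–Uhlenbeck processes, where $H=1/2$, and for all processes with a finite range of dependence. Both bounds survive if a bi-Lipschitz map is applied to the signal after time $\tau$. Such a map can produce a very irregular density.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R^d)$. Let $\|f\|_{H^s}^2=\int|\omega|^{2s}|\mathcal Ff(\omega)|^2d\omega$, where $s>0$ and $\mathcal F$ is the unitary Fourier transform.

The null class $\mathcal P_0$ consists of the strictly stationary laws satisfying Assumption 1. The alternative class $\mathcal P_1$ consists of the laws satisfying Assumption 1 that, for some $\tau\in[\Delta,T-\Delta]$, are strictly stationary on $(0,\tau]$ and on $(\tau,T]$, with marginal densities $p$ and $q$ such that

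$$\|p-q\|\ge\kappa,\qquad\|p-q\|_{H^s}\le R.$$

For $D\ge1$ define

$$V(D,L)=\int_0^1u\min\{D,\psi(u)\}\,du+\frac D{L^2},$$

and set

$$V=V(\kappa^{-d/s},L),\qquad N=\frac{\sqrt V}{\kappa^2},\qquad r=\frac1{\kappa^2}+\frac V{\Delta\kappa^4}.\tag{2.1}$$

Note that $V(D,L)\ge1/2$ and that $V(\lambda D,L)\le\lambda V(D,L)$ for $\lambda\ge1$.

The constants $c$ and $C$ depend only on $d,s,R,B,a,\nu$. In particular, they do not depend on $L,T,\Delta$ or $\kappa$. Throughout, $\kappa$ is below a small constant $\kappa_0\le1$, and $B$ is above a constant $B_0(d,a,\nu)$.

### 2.2 The Path Intersection Test

Let $\mathcal K_h$ be the $N(0,h^2I_d)$ density, with $h\le1$. For an interval $I=(t,t']$ with integer endpoints, put

$$\hat f_I=\frac1{L|I|}\sum_{k/L\in I}\mathcal K_h(\cdot-X_{k/L}).$$

The inner product $\langle\hat f_I,\hat f_{I'}\rangle$ is the average of $\mathcal K_{\sqrt2h}(X_t-X_{t'})$ over sampling times $t\in I$ and $t'\in I'$. It measures how often two stretches of the path nearly meet. It is the usual approximation to their intersection local time [Geman et al., 1984].

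Choose an integer $J\le\Delta/4$ and a finite set $\mathcal H$ of bandwidths. With $\ell=\lfloor\Delta/(4J)\rfloor$, define blocks at the two ends of the record by

$$A_i=((2i-2)\ell,(2i-1)\ell],\qquad A_i'=(T-(2i-1)\ell,T-(2i-2)\ell].\tag{2.2}$$

For $j=1,\dots,J$ let

$$S_j(h)=\big\langle\hat f_{A_{2j-1}}-\hat f_{A'_{2j-1}},\ \hat f_{A_{2j}}-\hat f_{A'_{2j}}\big\rangle.\tag{2.3}$$

The test rejects if, for some $h\in\mathcal H$, at least $3J/4$ of the $S_j(h)$ are positive.

Each $S_j$ is a sample-split kernel two-sample statistic of the type studied by Shekhar et al. [2022]. The use of one Gaussian kernel for all smoothness levels follows Li and Yuan [2024]. Using only signs avoids estimating a variance that depends on the unknown dynamics.

### 2.3 Type-I Error and the Detection Boundary

Put $Z_I=\hat f_I-E\hat f_I$. The first lemma accounts for the whole effect of dependence.

**Lemma 1.** *Under Assumption 1, for every $g\in L^2$ and for independent versions of $Z_I$ and $Z_{I'}$,*

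$$E\langle g,Z_I\rangle^2\le\frac{C\|g\|^2}{|I|},\qquad E\langle Z_I,Z_{I'}\rangle^2\le\frac{CV(h^{-d},L)}{|I||I'|}.$$

Estimation error is governed by the trace of the covariance operator of $Z_I$, which involves one time lag. The second bound is governed by its Hilbert–Schmidt norm, which involves two lags. Only the larger lag needs to be paid for, and this produces the factor $u$ in $V$.

Call $h$ *admissible* if $h_\kappa/2\le h\le h_\kappa$, where $h_\kappa=\min\{1,(\kappa/2R)^{1/s}\}$.

**Lemma 2.** *Under $\mathcal P_1$, for admissible $h$, the function $g=\mathcal K_h*(p-q)$ satisfies $\|g\|\ge\kappa/2$, and $V(h^{-d},L)\le CV$.*

**Theorem 1.**

*(a) For every strictly stationary signal and every $L$, the test rejects with probability at most $|\mathcal H|e^{-J/8}+4J\beta(\ell)$.*

*(b) If $\mathcal H$ contains an admissible bandwidth, the type-II error over $\mathcal P_1$ is at most $CJN/\Delta$.*

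*(c) Every test $\Phi$ satisfies*

$$\sup_{\mathcal P_0}P(\Phi=1)+\sup_{\mathcal P_1}P(\Phi=0)\ge1-\Delta^{-1/2}-C\Delta/N.$$

Taking one bandwidth and a fixed $J$ shows that $\Delta\asymp N$ is the detection boundary. The test uses no knowledge of $\psi$.

If $s,R,\kappa$ are also unknown, take $\mathcal H^*=\{2^{-j}:1\le2^{jd}\le(L\Delta)^2\}$. Since $\kappa^{-d/s}\le L^2N^2$, this set contains an admissible bandwidth when $\Delta\ge CN$. The price of adaptation is then at most a factor $J\asymp\log\log(L\Delta)$ in $\Delta$.

## 3. Change Point Localization

We use the ends of the record to train a classifier of short stretches of path, and then take a CUSUM of its labels. Classifiers have been used for localization by Londschien et al. [2023].

Take the blocks (2.2) for $i=1,2,3$, now with $\ell=\lfloor\Delta/6\rfloor$. For a window $I$, let

$$U_h(I)=\big\langle\hat f_{A_1}-\hat f_{A_1'},\ 2\hat f_I-\hat f_{A_2}-\hat f_{A_2'}\big\rangle.$$

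Its label is $c_h(I)=1$ if $U_h(I)>0$, and $c_h(I)=-1$ otherwise.

For $m\in\{1,2,4,\dots\}$ with $m\le\ell$, take $\lfloor\ell/m\rfloor$ consecutive windows of length $m$ in each of $A_3$ and $A_3'$. A pair $(h,m)$ with $h\in\mathcal H$ *passes* if the average label is at least $3/4$ in $A_3$ and at most $-3/4$ in $A_3'$. Let $(\hat h,\hat m)$ be a passing pair with smallest $m$, or any pair if none passes. Define

$$\hat\tau=\Delta+\hat m\hat k,\qquad\hat k\in\operatorname*{argmax}_{0\le k\le(T-2\Delta)/\hat m}\ \sum_{i=1}^kc_{\hat h}\big((\Delta+(i-1)\hat m,\Delta+i\hat m]\big).$$

### 3.1 Convergence Rate of $\hat\tau$

**Theorem 2.**

*(a) If $\mathcal H$ contains an admissible bandwidth, then for all $x>0$,*

$$\sup_{\mathcal P_1}P(|\hat\tau-\tau|>x)\le C\left\{\frac r{\min(x,\Delta/|\mathcal H|)}\right\}^{1/2}.$$

*(b) For every estimator $\tilde\tau$ and all $0<x\le\Delta/4$,*

$$\sup_{\mathcal P_1}P(|\tilde\tau-\tau|\ge x)\ge\tfrac12\big\{1-x^{-1/2}-C(x/r)^{1/2}\big\}.$$

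We have $r/\Delta\to0$ exactly when $N/\Delta\to0$. Hence $r$ is the minimax localization error throughout the region $\Delta\gg N$. With $\mathcal H=\mathcal H^*$, the estimator requires no knowledge of $\psi,s,R,\kappa$. It still attains $r$, with no logarithmic loss, provided $\Delta\gg r\log(L\Delta)$.

For comparison, take $L=1$ and $\Delta\asymp T=n$. The condition $\Delta\gg N$ becomes $n\kappa^2\gg n^{d/(4s+d)}$, and then $r=O(\kappa^{-2-d/(2s)})$. Both orders are smaller than those of Madrid Padilla et al. [2023], although the mixing and smoothness classes differ. For a fixed jump the error is $O_P(1)$, against $O(n^{d/(2s+d)})$ in Xing et al. [2024].

## 4. The Role of the Sampling Frequency

### 4.1 The Cost of Down-sampling

Let $\psi(u)=\max(1,u^{-Hd})$. The integral in $V(D,L)$ is of order $1$, $\log(eD)$ or $D^{1-2/(Hd)}$, according as $Hd$ is below, equal to or above $2$. Solving $\Delta\asymp N$ gives the following.

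**Corollary 1.** *The smallest detectable jump is of order $(L\Delta)^{-2s/(4s+d)}+\rho$, where*

$$\rho=\begin{cases}\Delta^{-1/2},&Hd<2,\\ \Delta^{-1/2}(\log\Delta)^{1/4},&Hd=2,\\ \Delta^{-2s/(4s+d-2/H)},&Hd>2.\end{cases}$$

The first term is the rate for $L\Delta$ independent observations. Up to the frequency $L^*=\rho^{-2-d/(2s)}/\Delta$, each observation is therefore worth a constant fraction of an independent one, although neighbouring observations may be almost perfectly correlated. Beyond $L^*$ the rate no longer improves.

When $Hd<2$, down-sampling a sufficiently dense record to $L=1$ multiplies the required duration by $\kappa^{-d/(2s)}$. When $Hd>2$, dense sampling lowers the effective dimension from $d$ to $d-2/H$.

### 4.2 Guarantees without Smoothness

Let $\mathcal P_1^*$ be $\mathcal P_1$ without the Sobolev constraint. With finitely many independent observations, no test has uniformly nontrivial power against such a class [Le Cam, 1973]. We now keep the duration fixed and let $L$ grow. In this subsection, constants do not involve $s$ or $R$.

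**Theorem 3.**

*(a) Suppose $\int_0^1u\psi(u)\,du<\infty$, and use the single bandwidth $h=L^{-2/d}$. Then every law in $\mathcal P_1^*$ satisfies*

$$\limsup_{L\to\infty}P(\text{the test accepts})\le\frac{C'J}{\Delta\kappa^2},\qquad\limsup_{L\to\infty}P(|\hat\tau-\tau|>x)\le\frac{C'}{\kappa\sqrt{\min(x,\Delta)}},$$

*where $C'$ depends only on $d,B,a$ and the value of the integral.*

*(b) Suppose $\int_0^1u\psi(u)\,du=\infty$. Then all sequences of tests $\Phi_L$ and estimators $\tilde\tau_L$ satisfy*

$$\sup_{\mathcal P_0}\limsup_LP(\Phi_L=1)+\sup_{\mathcal P_1^*}\limsup_LP(\Phi_L=0)\ge1-\Delta^{-1/2},$$

$$\sup_{\mathcal P_1^*}\limsup_LP(|\tilde\tau_L-\tau|\ge\Delta/4)\ge\tfrac12-\Delta^{-1/2}.$$

*(c) Suppose $\limsup_{u\to0}u\psi(u)=\infty$. Then every sequence of density estimators satisfies $\sup_{\mathcal P_1^*}\limsup_LE\|\tilde p_L-p\|^2\ge c\kappa^2$, even if $q$ and $\tau$ are known.*

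In (a), the required frequency depends on $p-q$, but the required duration depends only on $\kappa$. For $1<Hd<2$, parts (a) and (c) apply together. The change can then be detected and dated as accurately as a shift in a scalar mean, while no record length suffices to learn its shape uniformly.

For fractional Brownian motion, $Hd<2$ is exactly the condition for two independent copies to have a square-integrable intersection local time [Nualart and Ortiz-Latorre, 2007]. For $H=1/2$ it is the classical condition $d\le3$ for Brownian paths to intersect [Dvoretzky et al., 1950].

## 5. Discussion

The upper bounds extend to several changes that are separated from each other and from the ends by $\Delta\asymp T$. Put $\ell=\lfloor\Delta/100\rfloor$ and take an admissible $h$. At each $t\in\ell\mathbb Z$, form (2.3) from the blocks $(t-4\ell,t-3\ell]$ and $(t-2\ell,t-\ell]$ and their mirror images about $t$. Flag $t$ if the result is at least $\kappa^2/8$. By the Chebyshev bound used for Theorem 1(b), with probability $1-O(N/\Delta)$ every change has a flag within $\ell$, and every flag has a change within $4\ell$. Theorem 2 then applies in a window of radius $50\ell$ around one flag of each cluster.

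Our results have limitations. The constants are not sharp. The lower bounds concern the whole class in Assumption 1 and use jump processes observed with noise. In a narrower model, such as a diffusion with known diffusion coefficient, the dynamics may carry additional information about the change. Finally, the work is theoretical, and we have not examined which profile $\psi$ describes the EEG features in the Example.

## Supplementary Material

### S.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Put $D=h^{-d}$ and $\psi_D=\min(D,\psi)$, with $\psi_D(0)=D$. For $|t-t'|=u$, let

$$\Gamma_{t,t'}(x,y)=\operatorname{Cov}\{\mathcal K_h(x-X_t),\mathcal K_h(y-X_{t'})\},$$

viewed both as a function on $\mathbb R^{2d}$ and as an operator on $L^2$. Then

$$\|\Gamma_{t,t'}\|_{L^1}\le2\beta(u),\qquad\|\Gamma_{t,t'}\|_{L^\infty}\le C\psi_D(u),\qquad\|\Gamma_{t,t'}\|_{\rm op}\le B.\tag{S.1}$$

The first bound holds because $\Gamma_{t,t'}$ is the joint law minus the product law, convolved with a probability density. For the second, $E\{\mathcal K_h(x-X_t)\mathcal K_h(y-X_{t'})\}$ is at most both $B\psi(u)$ and $BD$, and the product of the means is at most $B^2$. The third follows from the Cauchy–Schwarz inequality and $E(\mathcal K_h*g)(X_t)^2\le B\|g\|^2$.

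The covariance operator of $Z_I$ is $\Sigma_I/|I|$, where

$$\Sigma_I=\frac1L\sum_{k\ge0}\Gamma_k,\qquad\Gamma_k=\frac1{L|I|}\sum_{|t-t'|=k/L}\Gamma_{t,t'},$$

and the last sum is over sampling times in $I$. Each $\Gamma_k$ obeys (S.1) at $u=k/L$, up to a factor $2$.

For $k\ge L$,

$$\|\Gamma_k\|_{\rm op}^2\le\|\Gamma_k\|_{\rm HS}^2\le\|\Gamma_k\|_{L^1}\|\Gamma_k\|_{L^\infty}\le C\beta(k/L).$$

Since $a>2$, these lags contribute at most $C$ to either norm of $\Sigma_I$. The lags $k<L$ contribute at most $2B$ to the operator norm. For the Hilbert–Schmidt norm, use the $L^\infty$ bound at the larger of two lags and the $L^1$ bound at the smaller:

$$\Big\|\frac1L\sum_{k<L}\Gamma_k\Big\|_{\rm HS}^2\le\frac C{L^2}\sum_{k<L}(2k+1)\psi_D(k/L)\le CV(D,L).$$

The last step uses $\int_{(k-1)/L}^{k/L}u\psi_D(u)\,du\ge(2k-1)\psi_D(k/L)/(2L^2)$ for $k\ge1$.

Thus $\|\Sigma_I\|_{\rm op}\le C$ and $\|\Sigma_I\|^2_{\rm HS}\le CV(D,L)$. The two expectations in the lemma equal $\langle g,\Sigma_Ig\rangle/|I|$ and $\langle\Sigma_I,\Sigma_{I'}\rangle_{\rm HS}/(|I||I'|)$. ∎

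**Proof of Lemma 2.** The frequencies $|\omega|>1/h$ contribute at most $h^{2s}R^2\le\kappa^2/4$ to $\|p-q\|^2$. At the other frequencies, smoothing multiplies $|\mathcal F(p-q)|^2$ by $e^{-h^2|\omega|^2}\ge e^{-1}$. Hence $\|g\|^2\ge3\kappa^2/(4e)\ge\kappa^2/4$. The second claim follows from $h^{-d}\le C\kappa^{-d/s}$. ∎

### S.2 Proofs of the Upper Bounds

If $k$ stretches of the record are separated by gaps of at least $\ell$, their joint law is within $(k-1)\beta(\ell)$ of the product law in total variation. This standard fact [Yu, 1994] follows from the definition of $\beta$ by induction.

**Proof of Theorem 1(a).** Under the product law, the $4J$ blocks are i.i.d. The $S_j(h)$ are therefore independent over $j$. Each is symmetric, because exchanging $A_{2j}$ and $A'_{2j}$ changes its sign. Hoeffding's inequality gives the bound $e^{-J/8}$ for each $h$. ∎

**Proof of Theorem 1(b).** For admissible $h$,

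$$S_j(h)=\langle g+Z_{A_{2j-1}}-Z_{A'_{2j-1}},\ g+Z_{A_{2j}}-Z_{A'_{2j}}\rangle.$$

We may assume $\ell\ge N$, since the bound is otherwise trivial. Lemmas 1 and 2 and Chebyshev's inequality give

$$P\big\{|S_j(h)-\|g\|^2|>\|g\|^2/2\big\}\le3\beta(\ell)+\frac C{\ell\kappa^2}+\frac{CV}{\ell^2\kappa^4}\le\frac{CN}\ell.$$

Acceptance requires more than $J/4$ nonpositive values. By Markov's inequality, this has probability at most $CN/\ell\le CJN/\Delta$. ∎

**Proof of Theorem 2(a).** Put $x'=\min(x,\Delta/|\mathcal H|)$. We may assume $r\le x'/144$. Let $m^*$ be the largest power of two not exceeding $\sqrt{rx'}$, so that $1\le m^*\le\ell$. At a cost of $6\beta(\ell)\le C/\Delta$, we treat the six blocks and the stretch $(\Delta,T-\Delta]$ as independent.

*Step 1: some pair with $m=m^*$ passes.* Let $h$ be admissible, and let $I$ be a window of length $m^*$ in $A_3$ or $A_3'$. Then

$$U_h(I)=\langle g+Z_{A_1}-Z_{A_1'},\ \pm g+2Z_I-Z_{A_2}-Z_{A_2'}\rangle,$$

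with the plus sign for $A_3$. By Lemma 1, its mean squared distance from $\pm\|g\|^2$ is at most $C\{\|g\|^2/m^*+V/(\ell m^*)\}$. The label is therefore wrong with probability at most $Cr/m^*$. By Markov's inequality, $(h,m^*)$ fails to pass with probability at most $Cr/m^*$.

*Step 2: passing pairs are accurate.* Condition on $A_1,A_2,A_1',A_2'$. By stationarity, the labels of pre-change windows of length $m$ have a common mean $\mu_+(h,m)$. Those of post-change windows have a common mean $\mu_-(h,m)$.

Two labels that are $j\ge1$ windows apart have covariance at most $2\beta(j-1)$ in absolute value. A sum of $k$ consecutive labels thus has variance at most $Ck$. Consequently, a pair with $\mu_+<1/2$ or $\mu_->-1/2$ passes with probability at most $Cm/\ell$. Summing over $h$ and over dyadic $m\le m^*$ gives $C|\mathcal H|m^*/\ell\le Cm^*/x'$.

*Step 3: the CUSUM.* Condition on all six blocks. Suppose that $\hat m\le m^*$ and that the selected pair has $\mu_+\ge1/2$ and $\mu_-\le-1/2$. Put $k_0=\lfloor(\tau-\Delta)/\hat m\rfloor$.

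At most one window straddles $\tau$. Hence, if $|\hat k-k_0|=j\ge6$, the sum of the $j$ centred labels between $k_0$ and $\hat k$ is at least $j/2-3/2\ge j/4$ in absolute value. There is an integer $j'$ of the form $\lceil(17/16)^i\rceil$ in $[16j/17,j]$. Since centred labels are bounded by $2$, the sum of the first $j'$ of them, counted from $k_0$, is at least $j'/8$ in absolute value.

For each $j'$ and each direction, this event has probability at most $C/j'$. Summing the geometric series gives $P(|\hat k-k_0|\ge j)\le C/j$. Therefore $P(|\hat\tau-\tau|>x)\le Cm^*/x$.

The three steps give a total of $C(r/m^*+m^*/x')\le C\sqrt{r/x'}$. ∎

**Proof of Theorem 3(a).** The last two proofs use smoothness only through Lemma 2. For $h=L^{-2/d}$ we have $V(h^{-d},L)\le1+\int_0^1u\psi(u)\,du$. Also $\mathcal K_h*(p-q)\to p-q$ in $L^2$, so $\|g\|\ge\kappa/2$ for large $L$. Both proofs then apply with $V$ replaced by a constant. This gives $N\asymp\kappa^{-2}$, and $r\asymp\kappa^{-2}$ in the only nontrivial case $\Delta\kappa^2\ge1$. ∎

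### S.3 The Least Favourable Signals

The construction combines the random signs of Ingster [1987] with a hierarchical random walk of the kind studied by Bendikov et al. [2014]. Fix a positive multiple $M$ of $d$, and numbers $b_1,\dots,b_M\ge0$ with $\sum_ib_i^2=\theta^2\le1/25$.

*The cascade.* States are strings $y\in\{-1,1\}^M$. The prefix $y_{<i}=(y_1,\dots,y_{i-1})$ is called a node of level $i$. A sign field $\epsilon$ attaches a sign $\epsilon_v$ to every node $v$. Put

$$w_i^\epsilon(y)=\prod_{l\le i}(1+b_l\epsilon_{y_{<l}}y_l),\qquad\pi^\epsilon(y)=2^{-M}w_M^\epsilon(y).$$

Under the probability $\pi^\epsilon$, digit $i$ has conditional mean $b_i\epsilon_{y_{<i}}$ given the earlier digits.

Let $\sigma(y)$ be the first $i$ with $|w_i^\epsilon(y)-1|>1/2$, or $M$ if there is none. Then $w^\epsilon_{i\wedge\sigma}\in[1/3,2]$ for all $i$. Call the node $y_{<i}$ *active* if $i\le\sigma(y)$. Whether a given node is active depends only on the signs at its strict ancestors.

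*The walk.* Let $t_i=\sup\{u\in(0,1]:\psi(u)\ge2^{i-1}\}$, with $\sup\emptyset=0$. Thus $1=t_1\ge t_2\ge\cdots$. Given a sign field $\eta$, define a transition over time $u>0$ as follows. Draw $G\in\{1,\dots,M+1\}$ with $P(G>i)=e^{-u/t_i}$ for $1\le i\le M$, where $e^{-u/0}=0$. Keep the digits before $G$, and redraw digits $G,\dots,M$ in order from their conditional laws under $\pi^\eta$.

Two successive redraws are equivalent to one redraw from the smaller index. These transitions therefore form a semigroup that preserves $\pi^\eta$. They define a stationary Markov process, which we call the $\eta$-walk.

*The episodes.* Fix $\epsilon$ and $\tau$. Cut $(0,T]$ at $\tau$ and at the points of a unit-rate Poisson process, and call the resulting right-closed intervals episodes. Each episode has its own sign field $\eta$.

- In an episode before $\tau$, $\eta$ agrees with $\epsilon$ at active nodes and has fresh fair signs elsewhere.
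- In an episode after $\tau$, all signs of $\eta$ are fresh and fair.

Given the cuts and the fields, let $Y_t$ follow independent stationary $\eta$-walks in the different episodes.

*The observations.* Take $\chi\in C_c^\infty(\mathbb R^d)$ with $\chi\ge0$, $\sum_{z\in\mathbb Z^d}\chi(\cdot-z)=1$, and $\chi=1$ on $[-1/4,1/4]^d$. Put $m=2^{M/d}$ and identify the states with $(\mathbb Z/m\mathbb Z)^d$. Define

$$e_y(x)=2^M\chi(x)\sum_{z\equiv y\ (\mathrm{mod}\ m)}\chi(mx-z).$$

Since $\int\chi F=\int_{[0,1]^d}F$ for every $\mathbb Z^d$-periodic $F$, each $e_y$ is a density. Moreover, $2^{-M}\sum_ye_y=\chi$. Given $Y$, let the $X_t$ be independent with densities $e_{Y_t}$.

Call the resulting law $P_{\epsilon,\tau}$. Let $P_0$ be the law with Poisson cuts only and with all signs fresh. When $\epsilon$ is uniformly random, a single episode has the same law before and after the change. Only comparisons between different episodes are informative.

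**Lemma S.1.** *The laws $P_0$ and $P_{\epsilon,\tau}$ satisfy Assumption 1. The first is stationary. The second has stationary segments, with $q=\chi$ and*

$$\|p-q\|\ge c\theta,\qquad\|p-q\|_{H^s}\le C2^{Ms/d}\theta.$$

**Proof.** Stationarity follows from that of the Poisson process and of the walks.

*Marginals.* Averaging over the fresh signs shows that $Y_t$ is uniform after $\tau$. Before $\tau$ it has law $2^{-M}\bar w$, where $\bar w(y)=w^\epsilon_{\sigma(y)}(y)$. Hence $q=\chi\le1$ and $p\le2\chi$.

For uniform $y$, the sequence $w_i^\epsilon(y)$ is a martingale, so

$$E(\bar w-1)^2=\sum_ib_i^2E\{(w^\epsilon_{i-1})^2;\sigma\ge i\}\le\tfrac94\theta^2.$$

Chebyshev's inequality gives $P(\sigma<M)\le9\theta^2<1/2$. The same identity then gives $E(\bar w-1)^2\ge\theta^2/8$.

For a function $\alpha$ on the states, put $|\alpha|^2=2^{-M}\sum_y\alpha(y)^2$ and

$$F_\alpha=2^{-M}\sum_y\alpha(y)e_y=\chi\sum_{z\in\mathbb Z^d}\alpha(z)\chi(m\,\cdot-z).$$

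The last sum is periodic and equals $\alpha(z)$ on the cube of side $1/(2m)$ centred at $z/m$. Since $\sum_z\chi(\cdot-z)^2\ge c$, it follows that $\|F_\alpha\|\ge c|\alpha|$. The supports of the summands have bounded overlap, so the derivatives of $F_\alpha$ of order $k$ have norm at most $C_km^k|\alpha|$. Hölder's inequality in the Fourier domain then gives $\|F_\alpha\|_{H^s}\le Cm^s|\alpha|$. Both claims about $p-q$ follow from $p-q=F_{\bar w-1}$.

*Pairs.* If $t$ and $t+u$ lie in different episodes, the event $\{Y_t=y,Y_{t+u}=y'\}$ has conditional probability at most $4\cdot2^{-2M}$. If they lie in the same episode, then given $\eta$ and $G=i$ its probability is at most

$$2^{-2M}\,2^{i-1}\,w_M^\eta(y)\,\frac{w_M^\eta(y')}{w_{i-1}^\eta(y')}.$$

Each of the last two factors has second moment at most $36e^{\theta^2}$ over the fresh signs. Indeed, the terms with signs taken from $\epsilon$ multiply to at most $6$, and the other terms are independent with second moments $1+b_l^2$. By the Cauchy–Schwarz inequality, the density of $(X_t,X_{t+u})$ is therefore at most

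$$C\,E2^{G-1}=C\Big(1+\sum_{i\le M}2^{i-1}e^{-u/t_i}\Big).$$

The terms with $2^{i-1}\le\psi(u)$ sum to at most $2\psi(u)$. For the others, put $z_i=2^{i-1}/\psi(u)>1$. The doubling condition gives $\psi(t)\le(2u/t)^\nu\psi(u)$ for $t\le u$, so $u/t_i\ge z_i^{1/\nu}/2$. These terms sum to at most $\psi(u)\sum_iz_i\exp(-z_i^{1/\nu}/2)\le C\psi(u)$.

*Mixing.* The event that a Poisson cut falls in $(t,t+u)$ is independent of the past up to $t$. Given this event, the future from $t+u$ is independent of that past. Hence $\beta(u)\le e^{-u}$. ∎

### S.4 The Information Bound

Put $\bar t_i=\max(t_i,1/L)$ and

$$\Theta_2=\sum_i\frac{b_i^2}{\bar t_i},\qquad\Theta_4=\sum_i\frac{b_i^4}{2^i\bar t_i^{\,2}}.$$

For an interval $\mathcal J$, let $\bar P_{\mathcal J}$ be the mixture of the $P_{\epsilon,\tau}$ over uniform $\epsilon$ and uniform $\tau\in\mathcal J$. All distances below refer to the sampled observations.

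**Lemma S.2.**

*(i) If $\mathcal J\subset[\Delta,2\Delta]$ has length $x$, then $\mathrm{TV}(\bar P_{\mathcal J},P_0)\le\frac12x^{-1/2}+C\Delta\Theta_4^{1/2}$.*

*(ii) Let $x\le\Delta/4$, $\mathcal J=[\Delta,\Delta+x]$ and $\mathcal J'=\mathcal J+3x$. If $\sum_ib_i\le1/3$, then*

$$\mathrm{TV}(\bar P_{\mathcal J},\bar P_{\mathcal J'})\le x^{-1/2}+C\{x\min(\Theta_2,\Delta\Theta_4)\}^{1/2}.$$

**Proof.** *Step 1: one sign.* Let $\xi$ be a fair sign. Given $\xi$, let $O$ and $O'$ be independent samples of $n$ and $n'$ i.i.d. signs with mean $b\xi$. Write $\mathsf I$ for mutual information. Comparison with fair coins gives $\mathsf I(O;\xi)\le nb^2$. By Pinsker's inequality, $\mu=E(\xi\mid O)$ satisfies $E\mu^2\le2nb^2$, and similarly for $\mu'=E(\xi\mid O')$.

The joint law of $(O,O')$ has density $1+\mu\mu'$ with respect to the product of its marginals. Thus $\mathsf I(O;O')\le E\mu\mu'=E\mu^2\,E\mu'^2$. Together with data processing, this gives

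$$\mathsf I(O;O')\le\min(nb^2,4nn'b^4).\tag{S.2}$$

*Step 2: all nodes.* Fix the cuts, and let $\ell_1,\ell_2,\dots$ be the lengths of the episodes. We enlarge the data to include the sampled values of $Y$ and the index $G$ of every sampling step. We set $G=1$ at the first sampling time of each episode. Let $Q^j$ be the law of these data when $\epsilon$ is uniform and exactly the first $j$ episodes precede the change. Neither the law of the indices $G$ nor the law of $X$ given $Y$ depends on $j$.

A *draw at $v$* is a redraw of digit $i$ when the preceding digits form the level-$i$ node $v$. Let $n_{v,k}$ be the number of draws at $v$ in episode $k$, and let $O_{v,k}$ be their outcomes. Reveal first all indices $G$, and then the outcomes node by node, in order of increasing level. When $v$ is reached, its counts $n_{v,k}$ are known, and its signs are independent of everything revealed so far.

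Given the counts, let $Q_v^j$ be the law of $(O_{v,k})_k$ when the first $j$ episodes share one fair sign and the others have independent fair signs. For $j<j'$, the chain rule and (S.2) give

$$\mathrm{KL}(Q_v^{j'}\|Q_v^j)=\sum_{k=j+1}^{j'}\mathsf I\big(O_{v,k};(O_{v,l})_{l<k}\big)\le\sum_{k=j+1}^{j'}\min\Big(b_i^2n_{v,k},\ 4b_i^4n_{v,k}\sum_{l<k}n_{v,l}\Big).$$

We claim that

$$\mathrm{KL}(Q^{j'}\|Q^j)\le\sum_vE_{Q^{j'}}\mathrm{KL}(Q_v^{j'}\|Q_v^j)$$

in each of two cases.

- If $\sum_ib_i\le1/3$, every node is always active, and the claim is the chain rule.
- If $j=0$, the conditional law at $v$ under $Q^0$ is $Q_v^0$. Under $Q^{j'}$ it is a mixture of $Q_v^{j'}$ and $Q_v^0$, according to whether $v$ is active. The claim follows from the chain rule and convexity.

It remains to bound the counts. After the first step of an episode, digit $i$ is redrawn at each step with probability $1-e^{-1/(Lt_i)}\le1/(L\bar t_i)$. The expected number of its redraws in episode $k$ is therefore at most $(1+\ell_k)/\bar t_i$. Given $\epsilon$ and the indices $G$, the state after any step has law at most $2\cdot2^{-M}$ pointwise. Hence

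$$E(n_{v,k}\mid\epsilon)\le2^{2-i}(1+\ell_k)/\bar t_i.$$

Different episodes are independent given $\epsilon$, and level $i$ has $2^{i-1}$ nodes. In both cases above we conclude that

$$\mathrm{KL}(Q^{j'}\|Q^j)\le C\min(\Lambda\Theta_2,\ \Lambda\Lambda'\Theta_4),\qquad\Lambda=\sum_{j<k\le j'}(1+\ell_k),\quad\Lambda'=\sum_{k\le j'}(1+\ell_k).\tag{S.3}$$

*Step 3: the cut at $\tau$.* Under $\bar P_{\mathcal J}$, the cuts in $\mathcal J$ are i.i.d. uniform points, and their number $n$ is one plus a Poisson variable with mean $x$. The set of cuts thus has density $n/x$ with respect to the Poisson process, and its law is within $\frac12x^{-1/2}$ of the Poisson law in total variation. Given the cuts, $\tau$ is uniform among those in $\mathcal J$.

We may therefore use Poisson cuts, at a cost of $\frac12x^{-1/2}$ for each mixture. By convexity, the remaining distance is at most $E\max\mathrm{TV}(Q^j,Q^{j'})$, where an empty maximum is zero. In (i), the maximum is over $j=0$ and episodes $j'$ ending in $\mathcal J$. In (ii), it is over episodes $j$ ending in $\mathcal J$ and $j'$ ending in $\mathcal J'$.

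In both parts, $\Lambda\le\Lambda'$, and $\Lambda'$ is at most $2\Delta$ plus the number of cuts in $(0,2\Delta]$. This upper bound has mean $4\Delta$. In (ii), $\Lambda$ is at most $4x$ plus the number of cuts in $[\Delta,\Delta+4x]$, an upper bound with mean $8x$. Pinsker's inequality, (S.3) and the Cauchy–Schwarz inequality complete the proof. ∎

### S.5 Proofs of the Lower Bounds

Take $\theta=C_1\kappa$, with $C_1$ large enough that Lemma S.1 gives $\|p-q\|\ge\kappa$. For $u\le1$ we have $\min\{2^M,\psi(u)\}\le\sum_{i\le M}2^i\mathbf 1\{u\le t_i\}$, so

$$\int_0^1u\min\{2^M,\psi(u)\}\,du\le\tfrac12\sum_{i\le M}2^it_i^2.\tag{S.4}$$

**Proof of Theorem 1(c).** Let $M$ be the largest multiple of $d$ for which the Sobolev bound in Lemma S.1 is at most $R$. Then $2^M\asymp\kappa^{-d/s}$, and $P_{\epsilon,\tau}\in\mathcal P_1$ for all $\epsilon$ and all $\tau\in[\Delta,2\Delta]$. Choose

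$$b_i^2=\theta^2\,\frac{2^i\bar t_i^{\,2}}W,\qquad W=\sum_{i\le M}2^i\bar t_i^{\,2}.\tag{S.5}$$

By (S.4) and $\bar t_M\ge1/L$, we have $W\ge\frac23V(2^M,L)\ge cV$. Hence $\Theta_4=\theta^4/W\le C/N^2$. Apply Lemma S.2(i) with $\mathcal J=[\Delta,2\Delta]$. ∎

**Proof of Theorem 2(b).** Keep the same $M$. For small $\kappa$ we have $\sum_ib_i\le\theta\sqrt M\le1/3$, so Lemma S.2(ii) applies.

The choice (S.5) gives $\Delta\Theta_4\le C\Delta\kappa^4/V$. The choice $b=(\theta,0,\dots,0)$ gives $\Theta_2=\theta^2\le C\kappa^2$. The better of the two yields

$$\mathrm{TV}(\bar P_{\mathcal J},\bar P_{\mathcal J'})\le x^{-1/2}+C(x/r)^{1/2}.$$

The intervals $\mathcal J$ and $\mathcal J'$ are $2x$ apart, so an estimate with error below $x$ identifies the interval containing $\tau$. Under one of the two mixtures, the error is therefore at least $x$ with probability at least $(1-\mathrm{TV})/2$. ∎

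**Proof of Theorem 3(b).** Let $M$ be any multiple of $d$. Choose $b_i^2=\theta^22^it_i^2/W_M$, where $W_M=\sum_{i\le M}2^it_i^2$. The resulting laws lie in $\mathcal P_1^*$ and do not depend on $L$. For every $L$ we have $\Theta_4\le\theta^4/W_M$, and $W_M\to\infty$ by (S.4).

Lemma S.2(i) gives $\mathrm{TV}(\bar P_{\mathcal J},P_0)\le\frac12x^{-1/2}+o(1)$ as $M\to\infty$, uniformly in $L$. For testing, take $\mathcal J=[\Delta,2\Delta]$. For localization, take the two intervals of Lemma S.2(ii) with $x=\Delta/4$, and compare each mixture with $P_0$. The two mixtures are then within $2\Delta^{-1/2}+o(1)$ of each other.

For each fixed $M$, the reverse Fatou lemma bounds the $\limsup_L$ of the mixture risk by the supremum, over its components, of the $\limsup_L$ of their risks. Letting $M\to\infty$ proves both claims. ∎

**Proof of Theorem 3(c).** Given a small $u$, let $M$ be the largest multiple of $d$ with $2^{M-1}\le\psi(u)$. Then $t_M\ge u$, so $2^Mt_M\ge cu\psi(u)$. By hypothesis, this can be made arbitrarily large.

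Fix $\tau$ and take $b=(0,\dots,0,\theta)$. Every node is active, and

$$p=\chi+\theta\sum_v\epsilon_vF_{\alpha_v},\qquad\alpha_v(y)=y_M\mathbf 1\{y_{<M}=v\},$$

where the sum is over the $2^{M-1}$ nodes of level $M$. The proof of Lemma S.1 shows that $\|F_{\alpha_v}\|^2\ge c2^{-M}$.

For every $L$, the expected number of draws at level $M$ is at most $CT/t_M$. For a suitable $M$, on average at least half of these nodes therefore receive no draw. With $\epsilon$ uniform, their signs remain independent and fair given the enlarged data. The expected posterior variance of $p$, and hence the Bayes risk, is at least $c\theta^2$ for every $L$. The prior has finite support and does not depend on $L$, which proves the claim. ∎

## References

Arlot, S., Celisse, A. and Harchaoui, Z. A kernel multiple change-point algorithm via model selection. *Journal of Machine Learning Research*, 20(162), 2019.

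Bendikov, A., Grigor'yan, A., Pittet, C. and Woess, W. Isotropic Markov semigroups on ultra-metric spaces. *Russian Mathematical Surveys*, 69, 2014.

Bibinger, M., Jirak, M. and Vetter, M. Nonparametric change-point analysis of volatility. *Annals of Statistics*, 45, 2017.

Blanke, D. and Pumo, B. Optimal sampling for density estimation in continuous time. *Journal of Time Series Analysis*, 24, 2003.

Bosq, D. *Nonparametric Statistics for Stochastic Processes*, 2nd edition. Springer, 1998.

Castellana, J. V. and Leadbetter, M. R. On smoothed probability density estimation for stationary processes. *Stochastic Processes and their Applications*, 21, 1986.

Chen, H. and Zhang, N. Graph-based change-point detection. *Annals of Statistics*, 43, 2015.

Dalalyan, A. and Reiß, M. Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probability Theory and Related Fields*, 137, 2007.

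Dvoretzky, A., Erdős, P. and Kakutani, S. Double points of paths of Brownian motion in $n$-space. *Acta Scientiarum Mathematicarum (Szeged)*, 12, 1950.

Geman, D., Horowitz, J. and Rosen, J. A local time analysis of intersections of Brownian paths in the plane. *Annals of Probability*, 12, 1984.

Gerber, P. R. and Polyanskiy, Y. Likelihood-free hypothesis testing. *IEEE Transactions on Information Theory*, 70, 2024.

Hore, R. and Ramdas, A. Conformal changepoint localization. arXiv:2602.06267, 2026.

Ingster, Yu. I. Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and Its Applications*, 31, 1987.

Le Cam, L. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1, 1973.

Li, T. and Yuan, M. On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. *Journal of Machine Learning Research*, 25, 2024.

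Londschien, M., Bühlmann, P. and Kovács, S. Random forests for change point detection. *Journal of Machine Learning Research*, 24, 2023.

Madrid Padilla, C. M., Xu, H., Wang, D., Madrid Padilla, O. H. and Yu, Y. Change point detection and inference in multivariable nonparametric models under mixing conditions. arXiv:2301.11491, 2023.

Matteson, D. S. and James, N. A. A nonparametric approach for multiple change point analysis of multivariate data. *Journal of the American Statistical Association*, 109, 2014.

Nualart, D. and Ortiz-Latorre, S. Intersection local time for two independent fractional Brownian motions. *Journal of Theoretical Probability*, 20, 2007.

Padilla, O. H. M., Yu, Y., Wang, D. and Rinaldo, A. Optimal nonparametric multivariate change point detection and localization. *IEEE Transactions on Information Theory*, 68, 2022.

Shekhar, S., Kim, I. and Ramdas, A. A permutation-free kernel two-sample test. *Advances in Neural Information Processing Systems*, 35, 2022.

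Wang, R. and Shao, X. Dating the break in high-dimensional data. *Bernoulli*, 29, 2023.

Xing, X., Shang, Z., Miao, H. and Du, P. Model-free multivariate change point detection and localization with statistical guarantee. *Statistica Sinica*, preprint SS-2024-0320, doi:10.5705/ss.202024.0320, 2024.

Yu, B. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 22, 1994.
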